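# A Short Proof of the Minimum Edge Counts for Maximally Robust Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An undirected graph on $n\ge2$ nodes is at most $\gamma$-robust, where $\gamma=\lceil n/2\rceil$. Lee and Panagou determined how few edges suffice to reach this level, and constructed graphs that attain the minimum. This paper gives a short, self-contained proof of their theorem. The lower bounds come from two arguments. (a) A single edge count, valid for both parities of $n$, settles odd $n$ without any use of cliques. (b) For even $n$, the same count suffices once a large clique is known, and such a clique is found by choosing two maximum cliques with the largest union. For completeness, the companion theorem on $(\gamma,\gamma)$-robustness is also derived from the definitions.

**Index Terms:** Resilient consensus, network robustness, extremal graph theory.

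## I. Introduction

Agents in a network can protect a consensus protocol against faulty neighbors by discarding the most extreme values they receive. Whether this succeeds depends on the communication graph, and the relevant properties are $r$-robustness and $(r,s)$-robustness [1]. Higher robustness tolerates more faults but needs more links. It is therefore natural to ask how many edges a graph on $n$ nodes needs to reach the highest possible level, $\gamma=\lceil n/2\rceil$.

Robustness constrains every pair of disjoint node sets, and deciding it is coNP-complete [2]. Robust graphs with the fewest nodes were constructed in [3]. Lee and Panagou found the fewest edges for $\gamma$-robustness in [4], and added the $(\gamma,\gamma)$-robust case in [5]. They call the optimal graphs Minimal Edge Robust Graphs (MERGs).

To our knowledge, the only earlier proofs of the lower bounds for $\gamma$-robustness are those in [4] and [5], which follow the same route. For odd $n$, a clique is built by repeatedly exchanging nodes between two sets. For even $n$, a nested induction maintains a growing family of cliques, an extra argument treats even $\gamma$, and a further exchange process produces a dense subgraph. The remaining edges are then counted separately in each case.

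*Contributions:* The theorems and constructions below are due to Lee and Panagou. Our contribution is a simpler proof of their main result [5, Thm. 1].

1. We show that in an $r$-robust graph with $r\ge2$, any $2r-1$ nodes are incident with at least $3\binom r2$ edges. This gives the bound for odd $n$. For even $n\ge4$, the same count gives $3\binom\gamma2+\omega-1$ edges in a $\gamma$-robust graph with clique number $\omega$.
2. We prove the clique bound $2\omega\ge\gamma+3$ for these even graphs by one extremal choice. The proof has no induction and does not depend on the parity of $\gamma$.

Section II gives the definitions. Sections III and IV prove the main theorem. Sections V and VI treat $(\gamma,\gamma)$-robustness. Section VII compares the proof with the earlier one, and Section VIII concludes.

## II. Background and Problem Statement

### A. Notation

A graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple and undirected, and has $n\ge2$ nodes. We write $\gamma=\lceil n/2\rceil$, and $\mathcal N_v$ for the set of neighbors of $v$. For $\mathcal S\subseteq\mathcal V$, let $e(\mathcal S)$ be the number of edges with *at least one* end in $\mathcal S$. A clique is a set of pairwise adjacent nodes, and $\omega$ is the largest size of a clique. For even $n$, a *bisection* is a partition of $\mathcal V$ into two sets of $\gamma$ nodes.

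### B. Robustness

Let $\mathcal X^r_{\mathcal S}=\{v\in\mathcal S:|\mathcal N_v\setminus\mathcal S|\ge r\}$.

**Definition 1 ($r$-robust [1]).** A set $\mathcal S$ is *$r$-reachable* if $\mathcal X^r_{\mathcal S}\ne\emptyset$. A graph is *$r$-robust* if, of any two disjoint nonempty node sets, at least one is $r$-reachable.

**Definition 2 ($(r,s)$-robust [1]).** A graph is *$(r,s)$-robust* if any two disjoint nonempty node sets $\mathcal S_1,\mathcal S_2$ satisfy

$$\mathcal X^r_{\mathcal S_1}=\mathcal S_1,\quad\text{or}\quad \mathcal X^r_{\mathcal S_2}=\mathcal S_2,\quad\text{or}\quad |\mathcal X^r_{\mathcal S_1}|+|\mathcal X^r_{\mathcal S_2}|\ge s. \tag{1}$$

An $r$-robust graph has $n\ge2r-1$. Otherwise $\mathcal V$ splits into two nonempty sets of at most $r-1$ nodes, and neither is $r$-reachable.

### C. Problem Statement

**Definition 3 (MERG [5]).** A *$\gamma$-MERG* is a graph with the fewest edges among the $\gamma$-robust graphs on $n$ nodes. A *$(\gamma,\gamma)$-MERG* is defined in the same way for $(\gamma,\gamma)$-robustness.

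**Problem 1.** For every $n\ge2$, prove from the definitions that the graphs constructed in [5] are MERGs.

For $n=2$, both robustness properties say that the two nodes are adjacent, and Theorems 1 and 2 below are immediate. Their proofs therefore assume $n\ge3$, that is, $\gamma\ge2$.

## III. Bounds on Edge Counts for $\gamma$-MERGs

A nonempty set of fewer than $r$ nodes in an $r$-robust graph must be $r$-reachable. The first lemma records what this implies for larger sets.

**Lemma 1.** *Let $\mathcal G$ be $r$-robust with $r\ge2$, and put $f(k)=\min\{r,\,2r-1-k\}$. Then every nonempty $\mathcal S\subseteq\mathcal V$ contains a node $v$ with $|\mathcal N_v\setminus\mathcal S|\ge f(|\mathcal S|)$.*

*Proof.* Take $\mathcal S'\subseteq\mathcal S$ of size $\min\{|\mathcal S|,r-1\}$. The nonempty set $\mathcal V\setminus\mathcal S'$ is not $r$-reachable, because fewer than $r$ nodes lie outside it. Hence some $v\in\mathcal S'$ has at least $r$ neighbors outside $\mathcal S'$. At most $|\mathcal S\setminus\mathcal S'|=\max\{0,|\mathcal S|-r+1\}$ of them lie in $\mathcal S$. ∎

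Summing this bound gives the edge count used in both cases.

**Lemma 2.** *Let $\mathcal G$ be $r$-robust with $r\ge2$. If $\mathcal S\subseteq\mathcal V$ has $2r-1-j$ nodes, where $j\ge0$, then*

$$e(\mathcal S)\ge3\binom r2-\binom j2 .$$

*Proof.* For $v\in\mathcal S$ we have $e(\mathcal S)=e(\mathcal S\setminus\{v\})+|\mathcal N_v\setminus\mathcal S|$. Repeatedly removing the node given by Lemma 1 therefore yields $e(\mathcal S)\ge f(1)+\dots+f(|\mathcal S|)$. The values $f(1),\dots,f(2r-1)$ are

$$\underbrace{r,\dots,r}_{r-1\text{ times}},\ r-1,\ \dots,\ 1,\ 0.$$

They sum to $3\binom r2$, and the last $j$ of them sum to at most $\binom j2$. ∎

### A. Case 1: Graphs with Odd $n$

Taking $j=0$ gives the following bound. For odd $n$, we use it with $r=\gamma$.

**Corollary 1.** *Every $r$-robust graph with $r\ge2$ and at least two nodes has at least $3\binom r2$ edges.*

**Remark 1.** This is also stated in [5, Cor. 1]. There, the passage from $n=2r-1$ to larger $n$ rests on the informal principle that more nodes require more edges. Lemma 2 covers all $n$ directly.

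### B. Case 2: Graphs with Even $n$

For even $n$, we apply Lemma 2 to the nodes outside a maximum clique. We first show that this clique is large.

**Lemma 3.** *If $n=2\gamma\ge4$ and $\mathcal G$ is $\gamma$-robust, then $2\omega\ge\gamma+3$.*

*Proof.* We may assume $\omega\le\gamma$, since otherwise the claim is clear. Choose maximum cliques $\mathcal A,\mathcal B$, possibly equal, with $|\mathcal A\cup\mathcal B|$ as large as possible.

First, $\mathcal A\cap\mathcal B\neq\emptyset$. Otherwise some bisection has $\mathcal A$ and $\mathcal B$ on opposite sides. By robustness, some node is adjacent to the whole opposite side, and it enlarges $\mathcal A$ or $\mathcal B$.

Second, $|\mathcal A\cup\mathcal B|\ge\gamma+2$. Otherwise $\mathcal S=\mathcal V\setminus(\mathcal A\cup\mathcal B)$ is nonempty and $f(|\mathcal S|)=|\mathcal A\cup\mathcal B|-1$, where $r=\gamma$. By Lemma 1, some $v\in\mathcal S$ has at most one non-neighbor in $\mathcal A\cup\mathcal B$. Since both cliques are maximum, $v$ has a non-neighbor in each, so its only non-neighbor $u$ in the union lies in $\mathcal A\cap\mathcal B$. Then $(\mathcal A\setminus\{u\})\cup\{v\}$ is a maximum clique whose union with $\mathcal B$ is $\mathcal A\cup\mathcal B\cup\{v\}$. This contradicts the choice of $\mathcal A,\mathcal B$.

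Thus $2\omega=|\mathcal A\cup\mathcal B|+|\mathcal A\cap\mathcal B|\ge\gamma+3$. ∎

**Corollary 2.** *If $n=2\gamma\ge4$ and $\mathcal G$ is $\gamma$-robust, then*

$$|\mathcal E|\ \ge\ 3\binom\gamma2+\omega-1\ \ge\ 3\binom\gamma2+\Big\lfloor\frac\gamma2\Big\rfloor+1. \tag{2}$$

*Proof.* Let $\mathcal C$ be a maximum clique. Lemma 2 with $r=\gamma$ and $j=\omega-1$ gives

$$|\mathcal E|=\binom\omega2+e(\mathcal V\setminus\mathcal C)\ge\binom\omega2+3\binom\gamma2-\binom{\omega-1}2=3\binom\gamma2+\omega-1.$$

By Lemma 3, $\omega\ge\lceil(\gamma+3)/2\rceil=\lfloor\gamma/2\rfloor+2$. ∎

## IV. Construction of $\gamma$-MERGs

It remains to check that the graphs of Lee and Panagou are robust and meet these bounds.

**Theorem 1 ([5, Thm. 1]).** *Let $n\ge2$ and $\gamma=\lceil n/2\rceil$. Every graph on $n$ nodes obtained as follows is a $\gamma$-MERG.*

- *For odd $n$, start with a clique $\mathcal X$ on $\gamma+1$ nodes, and join each of the other $\gamma-2$ nodes to an arbitrary set of $\gamma$ nodes of $\mathcal X$.*
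- *For even $n$, join each node of a set $\mathcal X$ of size $\gamma$ to every other node, and then delete $\lceil(\gamma-2)/2\rceil$ pairwise disjoint edges inside $\mathcal X$.*

*The minimum number of edges is $\frac{3\gamma(\gamma-1)}2$ for odd $n$, and $\big\lfloor\frac{\gamma(3\gamma-2)+2}2\big\rfloor$ for even $n$.*

*Proof.* The two graphs have, respectively,

$$\binom{\gamma+1}2+\gamma(\gamma-2)=3\binom\gamma2$$

and

$$\binom\gamma2+\gamma^2-\Big\lceil\frac{\gamma-2}2\Big\rceil=3\binom\gamma2+\Big\lfloor\frac\gamma2\Big\rfloor+1$$

edges. These are the stated numbers, and they match Corollaries 1 and 2.

To prove robustness, take two disjoint nonempty sets and let $\mathcal S$ be one of least size, so that $|\mathcal S|\le\lfloor n/2\rfloor$. In both graphs, each node outside $\mathcal X$ has $\gamma$ neighbors in $\mathcal X$. Hence $\mathcal S$ is $\gamma$-reachable if it avoids $\mathcal X$, and we may assume $p=|\mathcal S\cap\mathcal X|\ge1$.

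**Odd $n$:** At least $\gamma$ nodes lie outside $\mathcal S$, and exactly $\gamma+1-p$ of them lie in $\mathcal X$. Choose $p-1$ of the others. Each chosen node has just one non-neighbor in $\mathcal X$, so one of the $p$ nodes of $\mathcal S\cap\mathcal X$ is adjacent to all the chosen nodes. It is also adjacent to all of $\mathcal X\setminus\mathcal S$, which gives it $\gamma$ neighbors outside $\mathcal S$.

**Even $n$:** Each node of $\mathcal X$ is adjacent to all but at most one of the other nodes. If $|\mathcal S|\le\gamma-1$, then at least $\gamma+1$ nodes lie outside $\mathcal S$, and a node of $\mathcal S\cap\mathcal X$ is adjacent to at least $\gamma$ of them. If $|\mathcal S|=\gamma$, the two sets form a bisection. The deleted edges cover at most $\gamma-1$ nodes, so some node of $\mathcal X$ is adjacent to all other nodes. The side containing it is $\gamma$-reachable. ∎

**Remark 2.** It is noted in [5] that the clique bound might not be sharp. For even $n\ge4$ it is sharp: by (2) and Theorem 1, every $\gamma$-MERG has $\omega=\lfloor\gamma/2\rfloor+2$.

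## V. Bounds on Edge Counts for $(\gamma,\gamma)$-MERGs

This section and the next are included for completeness, and we claim no new idea in them. The next lemma combines the minimum degree bound of [1], which we reprove, with the bisection argument of [5].

**Lemma 4.** *Let $n\ge3$. For odd $n$, $\mathcal G$ is $(\gamma,\gamma)$-robust if and only if it is complete. For even $n$, it is $(\gamma,\gamma)$-robust if and only if its non-adjacent pairs are pairwise disjoint and number at most $\lfloor\gamma/2\rfloor$.*

*Proof.* We use (1) with $r=s=\gamma$. Suppose a node $v$ has at most $2\gamma-3$ neighbors. Let $\mathcal S_1$ consist of $v$ and $\min\{|\mathcal N_v|,\gamma-2\}$ of its neighbors, and let $\mathcal S_2=\mathcal V\setminus\mathcal S_1$. Then $v\notin\mathcal X^\gamma_{\mathcal S_1}$, $|\mathcal S_1|<\gamma$ and $\mathcal X^\gamma_{\mathcal S_2}=\emptyset$, so (1) fails. Thus both sides of each equivalence require minimum degree at least $2\gamma-2$, which we now assume.

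In a set of at most $\gamma-1$ nodes, every node has at least $(2\gamma-2)-(\gamma-2)=\gamma$ neighbors outside the set. Hence only a bisection can violate (1). For odd $n$ there is no bisection, and the degree condition says that $\mathcal G$ is complete.

For even $n$, the degree condition says that the non-adjacent pairs are disjoint. Let there be $m$ of them. For a bisection, (1) holds exactly when at least $\gamma$ nodes are adjacent to the whole opposite side. There are always at least $2\gamma-2m$ such nodes, with equality for a bisection that separates all $m$ pairs. So robustness is equivalent to $2\gamma-2m\ge\gamma$. ∎

## VI. Construction of $(\gamma,\gamma)$-MERGs

**Theorem 2 ([5, Thm. 2 and Prop. 1]).** *Let $n\ge2$. Take a $(2\gamma-2)$-regular graph on $n$ nodes and, if $n$ is even, add $\lceil\gamma/2\rceil$ of its missing edges. The graphs obtained are exactly the $(\gamma,\gamma)$-MERGs. A graph on $n$ nodes is $(\gamma,\gamma)$-robust if and only if one of them is a spanning subgraph of it.*

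*Proof.* For odd $n$, the construction gives the complete graph, and Lemma 4 applies directly. For even $n$, a $(2\gamma-2)$-regular graph is the complement of a perfect matching. The construction therefore gives exactly the complements of matchings with $\lfloor\gamma/2\rfloor$ edges. Every smaller matching on $\mathcal V$ extends to one of this size, so both claims follow from Lemma 4. ∎

## VII. Comparison with the Earlier Proof

Table I lists the steps in the lower bounds for Theorem 1.

**Table I.** The two proofs of the lower bounds.

| Step | Proof in [5] | Present proof |
|---|---|---|
| Clique for odd $n$ | Exchange process (Lemma 1) | Not needed |
| Clique for even $n$ | Nested induction, plus a second part for even $\gamma$ (Lemma 3, Appendix) | One extremal pair (Lemma 3) |
| Dense subgraph on $\gamma+1$ nodes | Further exchange process (Lemma 4) | Not needed |
| Edge count | One for each parity (Lemmas 2 and 5) | One sum (Lemmas 1 and 2) |

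Several ingredients come from [4] and [5]. Those papers count edges by removing one node at a time from a set of fewer than $\gamma$ nodes. Lemma 1 extends that count to larger sets, which makes the first and third steps unnecessary. The check of the even construction in Theorem 1 also follows [5].

The statement of Lemma 3 is theirs as well. Their proof already uses the exchange of one clique node, and the separation of two disjoint cliques by a bisection. The new step is to maximize $|\mathcal A\cup\mathcal B|$ over pairs of maximum cliques, after which each of these moves is needed only once. Adding the sizes of the union and the intersection of maximum cliques recalls a lemma of Hajnal [6], although that lemma is not used.

## VIII. Conclusion

For undirected graphs on $n\ge2$ nodes, the minimum edge count for maximum robustness follows from one sum and one extremal pair of cliques. The sum also gives the bound $3\binom r2$ for $r$-robust graphs with more than $2r$ nodes. The exact minimum in that range is not determined here.

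## References

[1] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, pp. 766–781, 2013.

[2] H. Zhang, E. Fata, and S. Sundaram, "A notion of robustness in complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 2, no. 3, pp. 310–320, 2015.

[3] L. Guerrero-Bonilla, A. Prorok, and V. Kumar, "Formations for resilient robot teams," *IEEE Robot. Autom. Lett.*, vol. 2, no. 2, pp. 841–848, 2017.

[4] H. Lee and D. Panagou, "Construction of the sparsest maximally $r$-robust graphs," in *Proc. IEEE Conf. Decision and Control*, 2024, arXiv:2409.19465.

[5] H. Lee and D. Panagou, "Minimal construction of graphs with maximum robustness," arXiv:2507.00415, 2025.

[6] A. Hajnal, "A theorem on $k$-saturated graphs," *Canad. J. Math.*, vol. 17, pp. 720–724, 1965.
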